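# The complexity of cautious LQG synthesis: giving up a few models is NP-hard, averaging over all of them is quasi-polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract**

Randomized methods select a linear controller by minimizing a bounded average cost, in which an unstable loop receives a finite penalty. We study the complexity of this minimization for scalar ARX models and the LQG cost.

(i) For every $\varepsilon>0$, it is NP-hard to distinguish lists of models on which one controller is almost ideal for a fraction $1-\varepsilon$ from lists on which no linear time-invariant controller, of any order, stabilizes more than a fraction $\varepsilon$. Hence the bounded criterion has no non-trivial polynomial-time approximation unless NP = RP.

(ii) For Gaussian distributions with possibly singular covariance, and a small rescaling constant, the optimal value is NP-hard to compute to inverse polynomial accuracy.

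(iii) If no model may be given up, the plain average cost of $M$ models can be minimized globally in time $M\exp(O(\log^3N))$, by a controller of order polynomial in $N$. Here $N$ bounds the model orders and coefficients, the inverse accuracy, and the cost of the competing controllers on each model.

*Keywords:* Cautious control; Randomized algorithms; Simultaneous stabilization; Computational complexity; LQG control

## 1. Introduction

### 1.1. The cautious synthesis problem

Consider a plant described by a probability distribution $\mathscr P$ over models $\vartheta$, and let $J'(\vartheta,K)$ be the LQG cost of a controller $K$. Building on Vidyasagar [19], Campi and Prandini [7] choose $K$ by minimizing $E_{\mathscr P}[J(\cdot,K)]$, where

$$J=\frac{\beta J'}{1+\beta J'}\quad\text{if $K$ stabilizes $\vartheta$},\qquad J=1\quad\text{otherwise}.\tag{1}$$

Because $J$ is bounded, polynomially many random models give a uniform estimate of the expectation. The sample average must then be minimized over $K$, and Section 8 of [7] leaves this step open. Two remedies are discussed there. Random search gives a guarantee only relative to the search distribution. Exhaustive search over a finite controller cover needs a cover that can be constructed and searched.

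Behind the method lies a premise of probabilistic robust control [17,19]: synthesis should become tractable once a small probability of failure is accepted. This paper examines that premise.

### 1.2. The price of accepting a risk

For scalar ARX models and linear time-invariant controllers, the premise fails in the worst case. Suppose that some controller is almost ideal on 99% of a given list of models. We show that it is NP-hard to stabilize even 1% of them, whatever controller order is allowed (Theorem 1). The hard instances have bounded coefficients and remain hard under small perturbations.

In [7] the distribution is Gaussian and is computed by a Kalman filter. For Gaussian distributions we prove NP-hardness at inverse polynomial accuracy, when $\beta$ times the noise variance is small and singular covariances are allowed (Theorem 2).

Suppose instead that some controller has polynomially bounded cost on *all* models, and that their orders and coefficients are polynomially bounded. Then the average of $J'$ can be minimized globally in quasi-polynomial time, with a controller of higher but polynomial order (Theorem 3). The models need not be close to each other. So, unless NP has quasi-polynomial algorithms, accepting a risk makes synthesis strictly harder.

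### 1.3. Earlier work

NP-hardness is known for static output feedback with a growing number of inputs or outputs. See [5] for bounded gains and simultaneous stabilization, and [1,15] for recent results on unrestricted gains. Our plants have one input and one output, and the controller order is free. For that setting, [4] excludes rational tests for the simultaneous stabilizability of three plants, but does not address approximation.

Discarding scenarios is studied statistically in [6], and chance-constrained linear programming is NP-hard [16]. Theorem 1 has the same form as the hardness of learning halfspaces with noise [12]. On the algorithmic side, policy gradient minimizes an average LQR cost globally when the models are sufficiently close [9]; see [18] for multitask LQG.

Several ideas are borrowed. The view of stabilization as avoidance between analytic functions is developed in [3], and conformal maps onto slit domains are used for stability margins in [13]. The combinatorial source of Theorem 1 is [8]. The algorithm combines controller covers [2,7] with multiscale expansions of the kind used in fast multipole methods [11], and resembles separator algorithms in the hyperbolic plane [14].

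The paper is organized as follows. Section 2 fixes the notions used. Sections 3 and 4 contain the hardness results, Section 5 the algorithm, and Section 6 the open problems. Two longer proofs are in the appendices.

## 2. Cost and approximation notions

The unit delay is denoted by $z$, and the closed unit disc by $\mathbb D$. An integral with no indicated measure is the mean over $z=e^{i\omega}$, and $\|\cdot\|_2$ is the corresponding norm. The numbers $r,\sigma^2,\beta$ are fixed positive rationals.

A *model* $\vartheta$ is a pair of real polynomials with $A(0)=1$ and $B(0)=0$. It describes the system $A(z)y_t=B(z)u_t+n_t$, where $n_t$ is white noise of variance $\sigma^2$. Its *size* is the larger of the two degrees plus the sum of the absolute values of the coefficients.

A *controller* is $u=Ky$ with $K=D/C$, where $C,D$ are coprime real polynomials and $C(0)\neq0$. It *stabilizes* $\vartheta$ if $AC-BD$ has no zero in $\mathbb D$. In that case the steady-state mean of $y_t^2+ru_t^2$ is

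$$J'(\vartheta,K)=\sigma^2\int\frac{|C|^2+r|D|^2}{|AC-BD|^2}.$$

Otherwise $J'=\infty$. Since $C/(AC-BD)$ equals $1$ at the origin, $J'\ge\sigma^2$. Thus $J$ takes values in $[j_0,1]$, where $j_0=\beta\sigma^2/(1+\beta\sigma^2)$.

**Definition 1.** A class $\mathscr K$ of controllers is *admissible* if it contains all polynomials $K$ of degree less than $\deg A$.

The fixed-order class of [7, Section 7] is admissible, and so is the class of all controllers.

**Definition 2** (cf. [7]). A controller $K$ is an *approximate minimizer to accuracy $\alpha$* if $E_{\mathscr P}[J(\cdot,K)]\le\inf_{K'\in\mathscr K}E_{\mathscr P}[J(\cdot,K')]+\alpha$. We do not require $K\in\mathscr K$.

Every controller has accuracy $1-j_0$.

## 3. Inapproximability of the bounded criterion

**Theorem 1.** *Fix $\varepsilon\in(0,1/2)$. Given rational models $\vartheta_1,\dots,\vartheta_M$, it is NP-hard to distinguish the following cases.*

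*(a) A polynomial controller of degree less than $\deg A$ achieves $J'\le(1+\varepsilon)\sigma^2$ on at least $(1-\varepsilon)M$ models.*

*(b) No controller, of any order, stabilizes more than $\varepsilon M$ models.*

*The hard instances share the same $A$, have polynomial size, and have $|A|$ and $|B|$ bounded on $\mathbb D$ by an absolute constant. There is $\gamma=\gamma(\varepsilon,r)>0$ such that, on these instances, (a) and (b) persist when each model is replaced by any model within $\gamma$ of it, uniformly on $\mathbb D$.*

**Corollary 1.** *Let $\mathscr K$ be admissible and $\alpha<1-j_0$. Unless NP = RP, no randomized polynomial-time algorithm returns, with probability at least $1/2$, an approximate minimizer to accuracy $\alpha$ for every uniform distribution on a finite list of models.*

**Proof.** Choose $\varepsilon$ with $j_0+3\varepsilon+\alpha<1$. In case (a) the optimal value is at most $j_0+2\varepsilon$. An approximate minimizer then has average cost below $1-\varepsilon$, so it stabilizes more than $\varepsilon M$ models. This can be checked in polynomial time, and it is impossible in case (b). □

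In particular, the corollary applies to the sampled minimization in step 4 of Algorithm 1 in [7].

### 3.1. An obstruction to simultaneous stabilization

A plant with an unstable pole and an unstable zero cannot tolerate every phase error. The next lemma makes this obstruction local and stable under perturbation.

**Lemma 1.** *Let $A_*,B_*$ be holomorphic on a connected open set $W$. Suppose that each has a zero in $W$ and that they have no common zero. Then there is $\eta>0$ with the following property.*

*Let $\mathscr U$ be a family of holomorphic pairs $(A,B)$ such that, for every $|\zeta|=1$, some member satisfies $|A-A_*|+|B-\zeta B_*|\le\eta$ on $W$. Then, for all holomorphic $C,D$, the function $AC-BD$ has a zero in $W$ for some member of $\mathscr U$.*

**Proof.** Suppose not. Then there are pairs $(C_n,D_n)$ and, for each $|\zeta|=1$, pairs $(A_{n,\zeta},B_{n,\zeta})\to(A_*,\zeta B_*)$ such that $\chi_{n,\zeta}=A_{n,\zeta}C_n-B_{n,\zeta}D_n$ has no zero.

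Let $W^\circ$ be $W$ without the isolated zeros of $A_*B_*$. The function $K_n=D_n/C_n$ nowhere equals $A_{n,\zeta}/B_{n,\zeta}$. Fix three values of $\zeta$. On a relatively compact disc in $W^\circ$, the three corresponding functions converge to limits that are distinct at every point. For large $n$, the cross-ratio of $K_n$ with them omits $0,1,\infty$. By Montel's theorem, a subsequence of $K_n$ converges locally uniformly on $W^\circ$, in the spherical metric, to some $K$.

Choose $\zeta_0$ with $K\not\equiv A_*/(\zeta_0B_*)$. By Hurwitz's theorem these two functions differ everywhere on $W^\circ$. Divide $(C_n,D_n)$ by $\chi_{n,\zeta_0}$. The resulting pairs are holomorphic on $W$ and converge locally uniformly on $W^\circ$. By the maximum principle they converge on $W$, and the limit $(C,D)$ satisfies

$$A_*C-\zeta_0B_*D=1.$$

Therefore $G=B_*D/(A_*C)$ has a pole at a zero of $A_*$ and vanishes at a zero of $B_*$. By connectedness, $|G|=1$ somewhere. So for some $|\zeta|=1$ the function $A_*C-\zeta B_*D$ has a zero, and it is not identically zero. Hurwitz's theorem gives a zero of $\chi_{n,\zeta}$ for large $n$, a contradiction. □

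### 3.2. Proof of Theorem 1

A set of vertices of a hypergraph is *independent* if it contains no edge. We use the following result.

*Dinur, Guruswami, Khot and Regev [8].* For every $k\ge3$ and $\varepsilon'>0$, it is NP-hard to distinguish $k$-uniform hypergraphs with an independent set of density at least $1-1/(k-1)-\varepsilon'$ from those in which every independent set has density at most $\varepsilon'$. (Vertex weights are removed by duplicating vertices.)

Take $\varepsilon'=\varepsilon/2$ and $1/(k-1)\le\varepsilon/2$. Each edge will receive its own frequencies, at which its $k$ vertices occupy $k$ arcs of phases. Together the arcs cover the circle, while dropping one vertex opens a gap.

*Constants.* Fix a rational $a\in[\cos(\pi/2k),1)$ and set

$$a'=(1+a)/2,\qquad \psi(y)=a'y(2y-1)/3.$$

Then $|\psi(y)|\le a'|y|$ on $\mathbb D$. Also $\psi(1/2)=0$, and $\psi$ takes the value $a$ in $(-1,-1/2)$. On $W=\{0<\operatorname{Re}s<2,\ |\operatorname{Im}s|<7\}$ define

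$$h_*(s)=\psi(e^{-s/2}),\qquad A_*=1-h_*/a,\qquad B_*=h_*(1-ah_*)/a.$$

These satisfy the assumptions of Lemma 1, which provides $\eta$. Next fix a large prime $q$ and a small $\gamma>0$. Below, constants in $O(\cdot)$ depend only on $\varepsilon$ and $r$.

*Frequencies.* A *site* is a pair $(e,\lambda)$, where $e$ is an edge and $\lambda\in\mathbb Z_q$. Number the sites $1,\dots,n$. Let $z_1,\dots,z_n$ be the roots of $z^{2n}=-1$ in the upper half-plane. These points and their conjugates are the *nodes*.

The polynomial $p(z)=(1+z)/2$ satisfies $|p(z)|\le\exp(-|1-z|^2/8)$ on $\mathbb D$. For unimodular numbers $c=(c_1,\dots,c_n)$, consider the real polynomial

$$I_c(z)=\sum_j\big[c_j\,p(\bar z_jz)^{m_1}+\bar c_j\,p(z_jz)^{m_1}\big].$$

The nodes are at least $2/n$ apart. Hence, for a sufficiently large $m_1\ge n$ polynomial in $n$,

$$|I_c|\le2\text{ on }\mathbb D,\qquad |I_c(z_j)-c_j|\le\gamma,\qquad \|I_c\|_2\le\gamma.$$

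We round the coefficients to rationals, preserving these bounds. Call a point of $\mathbb D$ *near* a node if its distance from that node is at most $\gamma/m_1$. By Bernstein's inequality, $I_c=c_j+O(\gamma)$ near $z_j$.

Now put $x=-z^{2n}$ and $h(z)=\psi\big(x\,p(x)^{m_2}\big)$. Then $h(0)=0$ and $|h|\le a'$ on $\mathbb D$. The quantity $|1-x|$ is at least a constant times the distance from $z$ to the nodes. So for a sufficiently large polynomial $m_2>m_1$, we have $|h|\le\gamma$ except near the nodes.

*Models.* There is one model for each triple $(v,x_1,x_2)$, where $v$ is a vertex and $x_1,x_2\in\mathbb Z_q$. Label the vertices of each edge by $0,\dots,k-1$. If site $j$ is $(e,\lambda)$ and $v$ has label $l$ in $e$, set

$$c_j=\exp\!\Big(\frac{2\pi i}{k}\Big(l+\frac tq\Big)\Big),\qquad t=(x_1+\lambda x_2)\bmod q.$$

If $v\notin e$, set $c_j=1$. The model is

$$A=1-h/a,\qquad B=I_c\,h(1-ah)/a.$$

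The construction takes polynomial time. In both arguments below, perturbing the models by $\gamma$ only changes the $O(\gamma)$ terms.

*A large independent set gives (a).* For each site $j=(e,\lambda)$, choose the label $l$ of a vertex of $e$ outside the independent set. Put $c'_j=\exp(-2\pi i(l+\frac12)/k)$ and $K=I_{c'}$. Its degree is less than $\deg A$.

Consider a model whose vertex is in the independent set. Then $c_jc'_j=e^{i\theta}$, with $\theta$ at distance at least $\pi/k$ from $2\pi\mathbb Z$. Thus $|\cos(\theta/2)|\le a$. Near $z_j$, with $w=e^{i\theta/2}h$,

$$A-BK=w^2-\frac{2\cos(\theta/2)}a\,w+1+O(\gamma).$$

The quadratic has both roots on the unit circle, and $|w|\le a'$. Hence $|A-BK|\ge(1-a')^2-O(\gamma)$ near $z_j$, and by symmetry near $\bar z_j$. Elsewhere in $\mathbb D$, $A-BK=1+O(\gamma)$. So $K$ stabilizes the model.

The part of the circle near the nodes has measure $O(\gamma)$, and $\|K\|_2\le\gamma$. Therefore $J'\le\sigma^2(1+O(\gamma))$, which proves (a) for small $\gamma$.

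*Small independent sets give (b).* Suppose that a controller stabilizes more than $\varepsilon M$ models. For each vertex $v$, let $S_v\subset\mathbb Z_q^2$ index its stabilized models. The vertices with $|S_v|\ge\varepsilon q^2/2$ have density greater than $\varepsilon/2$, so they contain an edge $e$.

Fix $v\in e$. Let $X$ count the points of $S_v$ on the line $x_1+\lambda x_2=t$, for uniformly random $(\lambda,t)$. Two distinct points lie on at most one such line, so

$$\operatorname{Var}X\le EX=|S_v|/q.$$

By Chebyshev's inequality, at most $2q/\varepsilon$ of the $q^2$ lines miss $S_v$. Sum over $v\in e$ and average over $\lambda$. We obtain a site $j=(e,\lambda)$ at which the values $c_j$ of the stabilized models include all but $2k/\varepsilon$ of the $kq$-th roots of unity. Every point of the circle is therefore within $O(1/q)$ of such a value.

Substitute $z=z_j\exp(-s/(2nm_2))$ with $s\in W$. These points lie in $\mathbb D$ and are near $z_j$. Since $x=e^{-s/m_2}$, we have $h=h_*+O(1/m_2)$. For $m_2$ large, it follows that

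$$(A,B)=(A_*,c_jB_*)+O(\gamma)\quad\text{on }W.$$

For large $q$ and small $\gamma$, the stabilized models thus form a family $\mathscr U$ as in Lemma 1. One of their characteristic polynomials has a zero in $\mathbb D$, a contradiction. □

## 4. Gaussian distributions

The distributions in Theorem 1 are multimodal. The next result shows that hardness also occurs without multimodality.

**Theorem 2.** *There is an absolute constant $\beta_0>0$ such that the following problem is NP-hard whenever $\beta\sigma^2\le\beta_0$ and $\mathscr K$ is admissible.*

*The input is an integer $N$ in unary and a Gaussian distribution $\mathscr P$ on the model coefficients. Its mean and possibly singular covariance are rational, and its dimension and entries are bounded by $N$. The task is to compute $\inf_{K\in\mathscr K}E_{\mathscr P}[J(\cdot,K)]$ to within $1/N$.*

The proof is in Appendix A. It tunes the nominal plant so that the expected cost has a nearly flat valley. Along the valley, fourth-order terms force a binary choice in each frequency band. The concavity of the rescaling (1) then couples the bands and encodes a maximum cut.

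## 5. An algorithm for the plain average

**Theorem 3.** *Let $N\ge2$, and let $\vartheta_1,\dots,\vartheta_M$ be rational models of size at most $N$. Suppose that*

$$c^*=\inf\Big\{\frac1M\sum_iJ'(\vartheta_i,K):\ J'(\vartheta_i,K)\le N\text{ for all }i\Big\}$$

*is finite, where $K$ ranges over controllers of all orders. A deterministic algorithm finds a controller of order polynomial in $N$ that stabilizes all the models and has average cost at most $c^*+1/N$. Apart from reading the input, it takes time $M\exp(O(\log^3N))$.*

If the unconstrained optimum is $c$ and $N\ge M(c+1)$, the cap on the individual costs is inactive. No stability margin or initial stabilizing controller is required.

In this section we take $r=\sigma=1$; other values change only constants. Write $R=(A,-B)$ and $F=(C,D)^{\rm T}$, so that $J'=\|F/(RF)\|_2^2$. On $\mathbb D$ we have $|R|\le N$ and $|dR/dz|\le N^2$.

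We use an elementary continuity estimate. Suppose that $N\le H$, $|F|\le H$, $|RF|\ge1/(2H)$ and $|\tilde F-F|\le\eta\le1/(4H^2)$. Then

$$|R\tilde F|\ge\frac1{4H},\qquad\Big|\,|\tilde F/(R\tilde F)|^2-|F/(RF)|^2\Big|\le\operatorname{poly}(H)\,\eta.\tag{2}$$

### 5.1. Reduction to polynomial order

**Lemma 2.** *There is an integer $H=\operatorname{poly}(N)$, with $H\ge N$, for which the following holds. Let $K$ have cost at most $N$ on a nonempty set of models of size at most $N$. Then there is a real polynomial vector $F$, of degree at most $H$ and with $\|F\|_2\le1$, such that every model in the set satisfies*

$$|RF|\ge1/H\text{ on }\mathbb D,\qquad\|F/(RF)\|_2^2\le J'(\vartheta,K)+1/(4N).$$

**Proof.** Let $T=(C,D)^{\rm T}/(AC-BD)$ be the closed-loop response of a model in the set. Let $R_0,T_0$ belong to one fixed member. Then

$$RT=1,\qquad T=(R_0T)\,T_0,\qquad\|T\|_2^2\le N.$$

Take $1-\rho=1/(400N^9)$. By the Cauchy–Schwarz inequality, $|T(\rho z)|\le\sqrt{N/(1-\rho)}$ on $\mathbb D$. Hence

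$$R(z)T(\rho z)=1+\Delta(z),\qquad|\Delta|\le N^2(1-\rho)\sqrt{N/(1-\rho)}=\frac1{20N^2}.$$

Set $F_1(z)=T_0(\rho z)/\sqrt N$, so that $\|F_1\|_2\le1$. We have

$$RF_1=\frac{1+\Delta}{\sqrt N\,(R_0T)(\rho z)},\qquad\frac{F_1}{RF_1}=\frac{T(\rho z)}{1+\Delta}.$$

The first expression has modulus at least $1/\operatorname{poly}(N)$ on $\mathbb D$. The second has squared norm at most $J'+1/(8N)$.

Truncating the Taylor series of $F_1$ at degree $n$ changes it by at most $\rho^n/\sqrt{1-\rho}$ on $\mathbb D$. By (2), a polynomial value of $n$ suffices. □

### 5.2. A controller cover given by the paths of a graph

The polynomials in Lemma 2 have too many coefficients to enumerate. On a thin sector of the disc, however, they can be described by $O(\log^3N)$ bits.

For $n\ge2$, put $S=20n$ and

$$\Sigma_s=\{te^{i\omega}:0\le t\le1,\ |\omega-2\pi s/S|\le\pi/S\}.$$

Consider a graph with layers $s=0,\dots,S/2$, whose edges join consecutive layers and whose vertices are labelled by polynomial vectors. A path through all layers defines a function $F^\pi$ on $\mathbb D$. On $\Sigma_s$ it equals the label of the vertex in layer $s$, and it is extended by conjugate symmetry. Either adjacent value may be used on a boundary ray.

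**Proposition 1.** *Given $n\ge2$ and $\eta\in(0,1/2)$, such a graph can be constructed in time $\exp(O(\log^3(n/\eta)))$. Its labels have degree at most $n$ and norm at most $2$, and it has the following properties.*

*(a) Every real polynomial vector $F$ of degree at most $n$ with $\|F\|_2\le1$ is within $\eta$ of some $F^\pi$, uniformly on $\mathbb D$.*

*(b) From every path one can compute, in time $\operatorname{poly}(n/\eta)$, a real rational-coefficient polynomial vector $\hat F^\pi$ that is within $\eta$ of $F^\pi$ on $\mathbb D$.*

The proof is in Appendix B. The graph does not depend on the models.

**Algorithm 1.** Take $H$ from Lemma 2, and choose $\eta=1/\operatorname{poly}(N)$ small enough.

1. Construct the graph of Proposition 1 with $n=H$.
2. For each vertex in layer $s$ with label $F_s$, estimate $\min_i\min_{\Sigma_s}|R_iF_s|$. Keep the vertex if this is at least $3/(4H)$, and delete it if this is below $1/(2H)$. In between, either decision is allowed.
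3. Give each remaining vertex the weight $\frac1M\sum_i\int|F_s/(R_iF_s)|^2$. The integral is restricted to the union of the outer arc of $\Sigma_s$ and its mirror image.
4. Find a path $\pi$ of least total weight.
5. Write $\hat F^\pi=(C,D)^{\rm T}$ and return $K_\pi=D/C$.

**Proof of Theorem 3.** Let $K$ have cost at most $N$ on every model. Lemma 2 and Proposition 1(a) give a path that survives step 2. By (2), its weight is at most the average cost of $K$ plus $1/(2N)$. Hence the least weight is at most $c^*+1/(2N)$.

For the selected path, Proposition 1(b) and (2) give $|R_i\hat F^\pi|\ge1/(4H)$ throughout $\mathbb D$. At $z=0$ this shows $C(0)\ne0$. So $K_\pi$ is a controller and stabilizes every model. Its average cost exceeds the weight of the path by at most $1/(4N)$.

All functions tested or integrated have polynomial Lipschitz constants, and all tests have slack. Polynomial grids and finite precision therefore suffice, with a further error of at most $1/(4N)$. Steps 2 and 3 take time $M\operatorname{poly}(N)$ per vertex, and step 4 is a shortest path computation. □

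### 5.3. The randomized version

**Theorem 4.** *Let $\mathscr P$ be supported on models of size at most $N$. Suppose that*

$$c^*=\inf\{E_{\mathscr P}[J'(\cdot,K)]:J'(\cdot,K)\le N\text{ almost surely}\}$$

*is finite. Run Algorithm 1 on $M=\operatorname{poly}(N)\log(2/\delta)$ independent samples. With probability at least $1-\delta$, the returned controller $K$ stabilizes a set $\Theta'$ of models such that*

$$\mathscr P(\Theta')\ge1-1/N,\qquad E_{\mathscr P}[J'(\cdot,K)1_{\Theta'}]\le c^*+3/N.$$

**Proof.** For each path, let $\Theta_\pi$ be the set of models with $|R\hat F^\pi|\ge1/(4H)$ on $\mathbb D$. On this set, $J'(\cdot,K_\pi)\le\operatorname{poly}(N)$. Fix a feasible $K^*$ whose expected cost is at most $c^*+1/(2N)$.

There are $\exp(\operatorname{poly}(N))$ paths. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ the sample means of all the functions

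$$1_{\Theta_\pi},\qquad J'(\cdot,K_\pi)1_{\Theta_\pi},\qquad J'(\cdot,K^*)$$

are within $1/(2N)$ of their expectations. For the selected path, every sample lies in $\Theta_\pi$. By Theorem 3, its sample cost is at most $c^*+2/N$. Take $\Theta'=\Theta_\pi$. □

For example, $\mathscr P$ may be a Gaussian posterior conditioned on a bounded credible set on which some controller has cost at most $N$.

## 6. Discussion and open problems

Theorem 4 also allows a small probability of failure, so it is worth seeing why it is compatible with Theorem 1. In Theorem 4 the *competing* controller must work almost surely. In Theorem 1 the competitor may give up some models, and finding them is the hard part.

The plain average is a sum of contributions from separate frequencies. The bounded criterion loses this structure, because a model given up at one frequency can be ignored at all others.

The following questions are not settled here.

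- Is the Gaussian problem hard at constant accuracy? Theorem 2 only treats inverse polynomial accuracy and small $\beta\sigma^2$.
- How far can the running time in Theorem 3 be reduced? Algorithm 1 establishes a complexity bound and is not practical as stated.
- Can the plain average be minimized as efficiently while keeping the controller order of [7]?

## 7. Conclusions

For scalar ARX models, the minimization step of cautious LQG synthesis has no non-trivial polynomial-time approximation on general lists of models, unless NP = RP. Raising the controller order does not help. At fine accuracy and small $\beta\sigma^2$, the optimal value is also NP-hard to compute for Gaussian distributions. In contrast, for polynomially bounded models and costs, the plain average can be minimized globally in quasi-polynomial time. The rescaling that makes the average easy to estimate also makes it hard to minimize.

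## Appendix A. Proof of Theorem 2

We reduce from unweighted maximum cut, which is NP-hard [10]. Let the graph have $n$ vertices and maximum cut MC. We choose integers $1/\kappa$, $d$, $1/\tau$ in this order, each polynomial in $n$. The letter $C$ denotes absolute constants, and $O_*(\cdot)$ hides factors polynomial in $d$ and $\log(1/\tau)$.

### A.1. The distribution

Split $[0,\pi]$ into $n$ equal intervals, and join each to its mirror image to obtain $I_1,\dots,I_n$. For an edge $i=\{j,k\}$, let $\ell_i$ be the Fejér mean, of degree less than $d$, of $n(1_{I_j}-1_{I_k})$. Round its coefficients to rationals with negligible error. Let $p_i$ be the polynomial equal to $\kappa z^d\ell_i(\omega)$ on the circle.

Put $\delta=3\tau^2/2$ and $a=\frac12+\delta\le\frac35$. For independent standard Gaussians $\xi_0,\xi_1,\dots$, define

$$A=1+az^{2d},\qquad B=\tau^{-2}zAP_\xi,\qquad P_\xi=\xi_0+\tau\sum_{i\ge1}\xi_ip_i.$$

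Given $K$, write $G=\tau^{-2}zK$ and $L=P_\xi G$. Then $A-BK=A(1-L)$ and $L(0)=0$.

Let $\mu$ be the probability measure on the circle with density $(1-a^2)/|A|^2$. This density lies in $[1/4,4]$. The moments of $\mu$ are $\int z^{2dl}d\mu=(-a)^{|l|}$, and all its other moments vanish. Unmarked norms and inner products below refer to $L^2(\mu)$.

Put $j(L)=\|1/(1-L)\|^2$ if $1/(1-L)$ is holomorphic on $\mathbb D$, and $j(L)=\infty$ otherwise. Always $j(L)\ge1-a^2$. Define

$$b=\frac{\beta\sigma^2}{1-a^2},\qquad\theta=\frac b{1+b},\qquad\varphi(x)=\frac x{1+\theta x},$$

$$\Phi(L)=\tfrac12\big[\varphi(j(L)-1)+\varphi(j(-L)-1)\big].$$

Dropping the control cost and using the symmetry $\xi\mapsto-\xi$ gives

$$E[J]\ge\theta+\theta(1-\theta)E[\Phi(L)].\tag{A.1}$$

The assumption on $\beta\sigma^2$ makes $\theta$ as small as needed.

### A.2. A global estimate

Let $\mathscr V_\pm$ consist of the real polynomials $\sum_{k=1}^{2d-1}h_kz^k$ with $h_{2d-k}=\pm h_k$. Let $\Pi_\pm$ be the orthogonal projections onto them.

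The monomials $z,\dots,z^{2d}$ are orthonormal. Every $f$ in the Hardy space $H^2$ with real coefficients and $f(0)=0$ has an orthogonal decomposition

$$f=\Pi_+f+\Pi_-f+cz^{2d}+f^\perp,\qquad f^\perp\in z(z^{2d}+a)H^2.$$

Integrating a holomorphic function against $\mu$ averages it over the roots of $z^{2d}=-a$. Hence

$$\int f\,d\mu=-ac,\qquad\int f^2d\mu=-a\|\Pi_+f\|^2+a\|\Pi_-f\|^2+a^2c^2.$$

It follows that the quadratic forms

$$Q_\pm(f):=\|f\|^2\pm2\int f^2d\mu+2\delta\|\Pi_\pm f\|^2=(1+2a)\|\Pi_\mp f\|^2+(1\pm2a^2)c^2+\|f^\perp\|^2$$

lie between $\frac14$ and $3$ times $\|f-\Pi_\pm f\|^2$. The form $Q(f):=Q_+(f)-4\theta(\int f\,d\mu)^2$ is also positive semidefinite, with kernel $\mathscr V_+$.

Suppose that $j(L),j(-L)\le2$. Set $Y=L/(1-L^2)$ and $U=L^2/(1-L^2)$. Then

$$\frac1{1\mp L}=1+U\pm Y,\qquad U=Y^2-U^2.$$

With $\varrho^2=Q_+(Y)+Q_-(U)$, these identities give $j(\pm L)=1+e\pm t$, where

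$$e=\varrho^2-2\delta\big(\|\Pi_+Y\|^2+\|\Pi_-U\|^2\big),\qquad t=2\int Yd\mu+2\langle U,Y\rangle.\tag{A.2}$$

We claim that

$$\|Y\|^2+\|U\|^2\le C\varrho,\qquad\|U\|\le Cd\varrho.\tag{A.3}$$

The norms of $Y$ and $U$ are bounded by an absolute constant. On the circle, write $\Pi_+Y=z^dy$ and $\Pi_-U=iz^du$, where $y,u$ are real trigonometric polynomials of degree less than $d$. The identity $U=Y^2-U^2$ yields

$$\int\big|iz^{-d}u-(y^2+u^2)\big|\le C\varrho.$$

Taking imaginary parts gives $\int|u\cos d\omega|\le C\varrho$.

On each interval of length $\pi/d$, bound $|u|$ by its mean plus its total variation. Bernstein's inequality $\int|u'|\le d\int|u|$ then shows that the set $\{|\cos d\omega|<\nu\}$ carries at most a fraction $C\nu$ of $\int|u|$. Taking $\nu$ to be a small constant, we obtain $\int|u|\le C\varrho$. Therefore $\int(y^2+u^2)\le C\varrho$ and $\sup|u|\le Cd\varrho$, which proves (A.3).

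In particular, $|t|\le C\varrho$ and $|e-\varrho^2|\le C\delta\varrho$. Since $\varphi(x)\ge x-2\theta x^2$ for $x\ge-1$, small $\theta$ gives $\Phi\ge\varrho^2/2-C\delta^2$.

If instead one of $j(\pm L)$ exceeds $2$, the other is at least $0.64$, and so $\Phi\ge1/4$ for small $\theta$. Setting $\varrho=\infty$ in that case, we have for every $L$

$$\Phi(L)\ge\min(\varrho^2/2,\,1/4)-C\tau^4.\tag{A.4}$$

### A.3. Reduction to a quartic function

Call $\xi$ *typical* if all $|\xi_i|\le\log(1/\tau)$. For small $\tau$, the other values have probability less than $\tau^{10}$ and are negligible, since $\Phi$ is bounded. Let $\mathbb D_0=\{|z|\le1-1/(20d)\}$.

Suppose that $E[\Phi]\le0$. By (A.4), there is a typical $\xi$ with $\xi_0\in[1,2]$ and $\varrho\le C\tau^2$. For this $\xi$, (A.3) gives

$$\|Y\|\le C\tau,\qquad\|Y-\Pi_+Y\|+\|U\|=O_*(\tau^2).$$

These norms control suprema on $\mathbb D_0$ up to a factor $C\sqrt d$. Since $P_\xi G=Y/(1+U)$, we conclude that

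$$G=\tau V+\tau^2W\quad\text{on }\mathbb D_0,$$

where $V\in\mathscr V_+$, $W$ is holomorphic, and both are $O_*(1)$. They will be kept fixed as $\xi$ varies.

Now consider any typical $\xi$ with $\varrho\le\tau^{1.9}$. By (A.3), $\langle U,Y\rangle=O_*(\varrho^{3/2})$. Expanding $\varphi$ and using (A.2),

$$\Phi=Q(Y)+Q_-(U)-2\delta\|\Pi_+Y\|^2+O_*(\tau^{4.5}).\tag{A.5}$$

With $Z=\sum_{i\ge1}\xi_ip_iV$, we have on $\mathbb D_0$

$$Y=\tau\xi_0V+\tau^2(\xi_0W+Z)+O_*(\tau^3),\qquad U=\tau^2\xi_0^2V^2+O_*(\tau^3).$$

These expansions need not hold on the unit circle, so we use duality. For a fixed polynomial of degree at most $4d$, the bilinear forms of $Q$ and $Q_-$ are linear functionals of the other argument. Their weights on its $k$-th Taylor coefficient decay as $a^{k/(2d)}$. They therefore extend to functions holomorphic on $\mathbb D_0$ and are controlled by the supremum there. The same holds for $\Pi_+$.

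Apply $Q(f)\ge2Q(f,f')-Q(f')$ with $f'=\tau^2Z$, and the same inequality for $Q_-$ with $f'=\tau^2\xi_0^2V^2$. Since $V$ is in the kernel of $Q$,

$$\Phi\ge\tau^4\big[Q(Z)+2\xi_0Q(W,Z)+\xi_0^4Q_-(V^2)-3\xi_0^2\|V\|^2\big]-O_*(\tau^{4.5}).$$

The right-hand side is $O_*(\tau^4)$. By (A.4), the inequality therefore also holds for typical $\xi$ with $\varrho>\tau^{1.9}$. Taking expectations removes the term containing $W$:

$$E[\Phi]\ge\tau^4\Big[\sum_iQ(p_iV)+3Q_-(V^2)-3\|V\|^2\Big]-O_*(\tau^{4.5}).$$

Write $V=z^dg(\omega)$, where $g$ is an even real trigonometric polynomial of degree less than $d$. Up to $O_*(\tau^2)$, the bracket can be evaluated at $a=1/2$. The moments of $\mu$ then give

$$\|V\|^2=\int g^2,\qquad Q_-(V^2)=\int wg^4,\qquad\int p_iV\,d\mu=-\frac\kappa2\int\ell_ig,$$

where $w=\frac12+\frac14\cos2d\omega$. Let $w_1$ be $1+2\cos4d\omega$ times the density of $\mu$ at $a=1/2$, so that $|w_1|\le9$. Since $\int wg^2=\frac12\int g^2$, the bracket becomes

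$$\mathcal F(g)=-\frac32+3\int w(g^2-1)^2+\kappa^2\sum_i\Big[\int w_1\ell_i^2g^2-\theta\Big(\int\ell_ig\Big)^2\Big].$$

As $\mathcal F(0)=0$, we have proved for *every* controller, including those with $E[\Phi]>0$, that

$$E[\Phi]\ge\tau^4\inf_g\mathcal F(g)-O_*(\tau^{4.5}).\tag{A.6}$$

Conversely, let $|g|\le1$ and take $K=\tau^3V/z$, where $V=z^dg$. This is a polynomial of degree less than $2d$. For typical $\xi$ the loop is stable, and the expansions above hold on all of $\mathbb D$ with $W=0$. The control cost is $O(\tau^6)$. Thus (A.5) gives

$$E[J]=\theta+\theta(1-\theta)\tau^4\mathcal F(g)+O_*(\tau^{4.5}).\tag{A.7}$$

### A.4. Recovering the maximum cut

Put $c_1=\sum_i\int w_1\ell_i^2$, which is computable. For any $g$, let $s=\|g^2-1\|_2$, and let $x_j$ be the mean of $g$ on $I_j$. Then $x_j^2\le1+\sqrt n\,s$.

A convex function on a cube is maximized at a vertex, so

$$\sum_{\{j,k\}}(x_j-x_k)^2\le4\,\mathrm{MC}\,(1+\sqrt n\,s).$$

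The Fejér approximations have $L^2$ error at most $\operatorname{poly}(n)d^{-1/2}$. Since $w\ge1/4$ and $|\ell_i|\le2n$,

$$\mathcal F(g)\ge-\tfrac32+\tfrac34s^2+\kappa^2\big[c_1-4\theta\,\mathrm{MC}-\operatorname{poly}(n)(s+d^{-1/2})\big].$$

Minimizing over $s$ costs at most $\operatorname{poly}(n)\kappa^4$.

For the opposite bound, let $g$ be the Fejér mean of the $\pm1$ step function of a maximum cut. Then $|g|\le1$, $s^2=O(n/d)$, and

$$\mathcal F(g)\le-\tfrac32+\kappa^2(c_1-4\theta\,\mathrm{MC})+\operatorname{poly}(n)d^{-1/2}.$$

Choose $\kappa$ small and then $d$ large, so that both errors are below $\theta\kappa^2/2$. Finally choose $\tau$ small. By (A.1), (A.6) and (A.7),

$$\Big|\frac{\inf_{\mathscr K}E[J]-\theta}{\theta(1-\theta)\tau^4}+\frac32-\kappa^2(c_1-4\theta\,\mathrm{MC})\Big|\le\theta\kappa^2.$$

An inverse polynomial approximation of the infimum therefore determines the integer MC. □

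## Appendix B. Proof of Proposition 1

*A small net on one sector.* Let $\eta'\le\eta$ be a tolerance to be fixed below. Put $\rho=1+1/n$, and let $x_j=\rho(1-2^{-j})$ for all $j\ge0$ with $x_j\le1$. There are $O(\log n)$ such points.

If $z\in\Sigma_0$ and $|z|\in[x_j,\rho(1-2^{-j-1})]$, then

$$|z-x_j|\le\tfrac12(\rho-x_j)+\pi/S\le\tfrac23(\rho-x_j).$$

A polynomial $f$ of degree at most $n$ with $\|f\|_2\le1$ is bounded by $3\sqrt{n+1}$ on $|z|\le\rho$. If it vanishes to order $m$ at every $x_j$, Schwarz's lemma gives

$$|f|\le3\sqrt{n+1}\,(2/3)^m\quad\text{on }\Sigma_0.$$

Take $m=O(\log(n/\eta'))$ so that this is at most $\eta'/4$.

The polynomials with these zeros form a subspace whose orthogonal complement has dimension $O(m\log n)$ and has a real basis. Projection onto the complement does not increase the norm, and changes $f$ by at most $\eta'/4$ on $\Sigma_0$.

Place a grid of mesh $\eta'/\operatorname{poly}(n)$ in the complement, for each of the two components. We obtain a set $\mathscr N$ of $\exp(O(\log^3(n/\eta')))$ polynomial vectors of norm at most $2$. Every vector of degree at most $n$ and norm at most $1$ is within $\eta'$, on $\Sigma_0$, of a member of $\mathscr N$. That member can be taken real if the vector is real.

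*The graph.* The labels in layer $s$ are $f(e^{-2\pi is/S}z)$ for $f\in\mathscr N$. In the first and last layers we use only real $f$. Two vertices in consecutive layers are joined if their labels differ by at most $2\eta'$ on the common ray. They are not joined if the difference exceeds $3\eta'$ somewhere on it, and either decision is allowed in between. Approximating each rotation of $F$ by a member of $\mathscr N$ proves (a).

*Gluing.* Fix a path. The labels and their derivatives are bounded by $\Lambda=4n^2$ on $\mathbb D$. The jumps of $F^\pi$ across the $S$ rays have suprema whose sum is at most $\kappa=3S\eta'$.

Let $c_k(t)$ be the Fourier coefficients of $\omega\mapsto F^\pi(te^{i\omega})$. Apply Cauchy's theorem to $F^\pi(z)z^{-k-1}$ in each sector and add the results. For $k<0$ use the part $|z|\le t$, and for $k\ge0$ use the part $t\le|z|\le1$. Only the jumps remain on the rays, so

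$$|c_k(t)|\le\kappa\quad(k<0),\qquad|c_k(t)-t^kc_k(1)|\le\kappa/t\quad(k\ge0).$$

Define

$$\hat F^\pi(z)=\sum_{k=0}^{n'-1}(1-k/n')\,c_k(1)\,z^k.$$

Its coefficients are real, by conjugate symmetry.

On a circle of radius $t\ge t_0$, this polynomial differs from the Fejér mean of $F^\pi$ by at most $2n'\kappa/t_0$. Moreover,

$$|F^\pi(te^{i\omega})-F^\pi(te^{i\omega'})|\le\Lambda|\omega-\omega'|+\kappa.$$

Hence the Fejér mean differs from $F^\pi$ by $O(\Lambda\log n'/n')+\kappa$.

On $|z|\le t_0$, the function $F^\pi$ is within $\Lambda t_0+\kappa$ of a constant. The maximum principle, applied to $\hat F^\pi$ minus that constant, extends the estimate to this inner disc. Altogether,

$$\sup_{\mathbb D}|\hat F^\pi-F^\pi|=O\Big(\Lambda t_0+\frac{\Lambda\log n'}{n'}+\frac{n'S\eta'}{t_0}\Big).$$

Choose $1/t_0$, $n'$ and $1/\eta'$ in this order, each polynomial in $n/\eta$, so that the error is at most $\eta/2$. Computing and rounding the coefficients within a total error $\eta/2$ proves (b). □

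## References

[1] A.A. Ahmadi, A. Chaudhry, I. Narang, Y. Tang, Complexity of output feedback stabilization, arXiv:2609.20636, 2026.

[2] B.D.O. Anderson, T.S. Brinsmead, F. de Bruyne, J. Hespanha, D. Liberzon, A.S. Morse, Multiple model adaptive control. I: Finite controller coverings, Internat. J. Robust Nonlinear Control 10 (2000) 909–929.

[3] V. Blondel, Simultaneous Stabilization of Linear Systems, Springer, London, 1994.

[4] V. Blondel, M. Gevers, Simultaneous stabilizability of three linear systems is rationally undecidable, Math. Control Signals Systems 6 (1993) 135–145.

[5] V. Blondel, J.N. Tsitsiklis, NP-hardness of some linear control design problems, SIAM J. Control Optim. 35 (1997) 2118–2127.

[6] M.C. Campi, S. Garatti, A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality, J. Optim. Theory Appl. 148 (2011) 257–280.

[7] M.C. Campi, M. Prandini, Randomized algorithms for the synthesis of cautious adaptive controllers, Systems Control Lett. 49 (2003) 21–36.

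[8] I. Dinur, V. Guruswami, S. Khot, O. Regev, A new multilayered PCP and the hardness of hypergraph vertex cover, SIAM J. Comput. 34 (2005) 1129–1146.

[9] T. Fujinami, B.D. Lee, N. Matni, G.J. Pappas, Policy gradient for LQR with domain randomization, arXiv:2503.24371, 2025.

[10] M.R. Garey, D.S. Johnson, L. Stockmeyer, Some simplified NP-complete graph problems, Theoret. Comput. Sci. 1 (1976) 237–267.

[11] L. Greengard, V. Rokhlin, A fast algorithm for particle simulations, J. Comput. Phys. 73 (1987) 325–348.

[12] V. Guruswami, P. Raghavendra, Hardness of learning halfspaces with noise, SIAM J. Comput. 39 (2009) 742–765.

[13] P.P. Khargonekar, A. Tannenbaum, Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty, IEEE Trans. Automat. Control 30 (1985) 1005–1013.

[14] S. Kisfaludi-Bak, Hyperbolic intersection graphs and (quasi)-polynomial time, in: Proceedings of the ACM–SIAM Symposium on Discrete Algorithms, 2020.

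[15] J. Löfberg, Static output-feedback stabilization is NP-hard, arXiv:2609.16886, 2026.

[16] J. Luedtke, S. Ahmed, G.L. Nemhauser, An integer programming approach for linear programs with probabilistic constraints, Math. Program. 122 (2010) 247–272.

[17] R. Tempo, G. Calafiore, F. Dabbene, Randomized Algorithms for Analysis and Control of Uncertain Systems, 2nd Edition, Springer, London, 2013.

[18] L.F. Toso, K. Fallah, C. Stamouli, G.J. Pappas, J. Anderson, Multitask LQG control: performance and generalization bounds, arXiv:2604.16730, 2026.

[19] M. Vidyasagar, Randomized algorithms for robust controller synthesis using statistical learning theory, Automatica 37 (2001) 1515–1528.
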